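# On the local accuracy of least squares over Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares regression over the 1-Lipschitz functions on $[0,1]^d$, $d\ge3$, with uniform random design and Gaussian noise, we determine the pointwise error at smooth points. Up to logarithms, it is $n^{-1/4}$ when $d=3$ and $n^{-1/d}$ when $d\ge4$. The upper and lower bounds hold for each individual regression function with Lipschitz constant less than one, provided the length of its gradient at the point avoids a fixed null set. These rates are polynomially faster than the minimax rate $n^{-1/(d+2)}$ of the class. We also show, with no smoothness assumption and no exceptional set, that their squares give the worst-case variance of the estimator up to logarithms.

## 1. Introduction

Learning under a Lipschitz constraint is a basic instance of nonparametric empirical risk minimization [7, 12]. Given noisy observations $(X_i,Y_i)$ of a function $f$ on $[0,1]^d$, one solves
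$$\text{Lipschitz least squares}\qquad \hat f_n\in\operatorname*{argmin}_{\operatorname{Lip}(h)\le1}\ \sum_{i=1}^n\big(Y_i-h(X_i)\big)^2 .$$
For $d=1$, Schmidt-Hieber and Zamolodtchikov [14] proved that this global procedure attains the optimal rate locally, and they applied this to learning under covariate shift. For $d\ge3$, the entropy integral of the class diverges polynomially. The standard analysis then bounds the $L^2$ error only by $n^{-1/(2d)}$, whereas the minimax rate is $n^{-1/(d+2)}$ [15]. This leaves the question:
$$\text{How accurate is Lipschitz least squares at a given point when } d\ge 3\,?$$

Birgé and Massart [3] showed that least squares over classes of this size can be suboptimal. Kur, Putterman and Rakhlin [10] traced such failures to bias. For convex classes, under further hypotheses in random design, they bounded the variance by the order of the minimax risk, which here is $n^{-2/(d+2)}$. More recently, sup-norm bounds for least squares were derived by local perturbations in [18], and the risk and bias of the Lipschitz estimator were studied in [19]. To our knowledge, neither the pointwise rate at a smooth function nor the true order of the variance has been identified for any $d\ge3$.

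We show that both are better than the minimax benchmark suggests. If $\operatorname{Lip}(f)<1$, $f$ is twice differentiable at $x_0$, and $|\nabla f(x_0)|$ lies outside a fixed null set, then up to logarithmic factors
$$\mathbb E|\hat f_n(x_0)-f(x_0)|\approx\begin{cases} n^{-1/4}&\text{when } d=3,\\ n^{-1/d}&\text{when } d\ge4.\end{cases}\tag{1.1}$$
The square of the right-hand side also bounds the integrated variance for *every* 1-Lipschitz $f$. This improves $n^{-2/(d+2)}$ by a power of $n$, and the new exponent is optimal. Precise statements are given in Theorems 2.2 and 2.3.

Several related results help to place (1.1). Over other large classes, the global risk of least squares is nearly optimal for monotone functions [8] and suboptimal for convex functions [9]. Our estimator is a Kantorovich potential for its own residuals, and the picture behind (1.1) resembles the linearization ansatz of Caracciolo et al. [4] for random matching. The change of behavior at $d=4$ is the one found for elastic surfaces subject to a random force; see the discussion of linear disorder in [6]. In that model the elastic energy is given. Here it has to be extracted from the noise and the hard constraint.

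**Outline of the strategy.** To bound the variance, we perturb the law of the noise and realize the perturbation in two ways. We can resample some of the noise variables, or we can move the points with positive and negative noise in opposite directions. The displacement uses the piecewise linear maps of Ajtai, Komlós and Tusnády [1], and it shows that the expected optimal value has small second differences. Concentration of the optimal value then controls the fit scale by scale. This last step follows the scheme of Dembin, Elboim, Hadas and Peled [5, 6].

To bound the bias, we compare the estimator with a barrier, namely the fit to a tangent paraboloid under the same noise. The mean force needed to hold the barrier in place is almost nonnegative and has a small integral, so it is small at most radii. Tangent radial barriers and the selection of a radius by averaging are used for adversarial classifiers by Morris, Murray and Stinson [13]. The localization needed for the comparison comes from a local perturbation argument of the kind used in [14, 18].

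**Organization.** Section 2 states the results, and Section 3 explains the exponents heuristically. Section 4 collects basic properties of the fit. Section 5 treats the variance, and Section 6 treats the pointwise error.

**Notation.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|$ for the $L^2$ norm, and $B_\ell$ for the closed ball of radius $\ell$ about the origin. We set $y_\pm=\max\{\pm y,0\}$. The constants $c,C>0$ never depend on the sample size, and their values may differ between occurrences.

## AI use declaration

This paper, including its proofs, was produced by an AI system.

## 2. Main results

Let $d\ge3$ and $\sigma>0$. We observe
$$Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $X_i$ are uniform on $[0,1]^d$, the $\xi_i$ are standard normal, and all are independent. The estimator $\hat f_n$ is any measurable choice of least squares fit among the functions that are 1-Lipschitz for the Euclidean norm. Put
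$$\tau_n:=n^{-\min\{1/4,\,1/d\}}.$$

### 2.1. The pointwise rate

**Definition 2.1 (Regular point).** A point $x_0\in(0,1)^d$ is *regular* for $f$ if $f$ is differentiable at $x_0$ and
$$f(x)=f(x_0)+\nabla f(x_0)\cdot(x-x_0)+O(|x-x_0|^2)\qquad\text{as } x\to x_0 .$$

**Theorem 2.2.** There are a Lebesgue-null set $\mathcal N\subset[0,1)$ and a constant $C_0$, both depending only on $d$, with the following property. Suppose that $\operatorname{Lip}(f)<1$, that $x_0$ is regular for $f$, and that $|\nabla f(x_0)|\notin\mathcal N$. Then for all sufficiently large $n$:

1. *(Upper bound).* $\ \mathbb E|\hat f_n(x_0)-f(x_0)|\le\tau_n(\log n)^{C_0}$.
2. *(Lower bound).* $\ \inf_{z\in\mathbb R}\mathbb E|\hat f_n(x_0)-z|\ge\tau_n(\log n)^{-C_0}$.

### 2.2. The variance

**Theorem 2.3.** There is $C_1=C_1(d)$ such that, for all sufficiently large $n$,
$$\tau_n^2(\log n)^{-C_1}\le\sup_{\operatorname{Lip}(f)\le1}\int_{[0,1]^d}\operatorname{Var}\hat f_n(x)\,dx\le\tau_n^2(\log n)^{C_1}.$$
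If $f$ is constant, the upper bound also holds for $\mathbb E\|\hat f_n-f\|^2$.

**Remark 2.4 (The exceptional set).** For least squares over the $L$-Lipschitz functions, divide the responses by $L$. The hypotheses of Theorem 2.2 become $\operatorname{Lip}(f)<L$ and $|\nabla f(x_0)|/L\notin\mathcal N$. Since $\mathcal N$ does not depend on $\sigma$, the theorem applies at every regular point with nonzero gradient, for almost every $L>\operatorname{Lip}(f)$. We do not know whether $\mathcal N$ can be taken empty. In particular, Theorem 2.2 says nothing about critical points.

**Remark 2.5 (Scope).** Theorem 2.2 concerns a fixed smooth function, so it does not conflict with the minimax lower bound for the Lipschitz class. The rate $\tau_n$ is slower than the rate $n^{-2/(d+4)}$ for twice differentiable functions [15], except when $d=4$, where the two agree. We treat only the uniform design, and we have not optimized the logarithms.

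## 3. Heuristic argument: noise as a gradient penalty

Nothing in this section is used in the proofs. Neighboring design points are at distance about $\varepsilon\approx n^{-1/d}$. A 1-Lipschitz function can therefore correlate with the noise by oscillating with amplitude $\varepsilon$ at that scale. A steeper mean slope leaves less room for such oscillations. If the mean slope is $p$, we expect them to lower the empirical risk by $\varepsilon G(p)$ for some concave function $G$.

The slowly varying part of $\hat f_n$ should then minimize
$$\frac1n\sum_i\big(Y_i-h(X_i)\big)^2-\varepsilon\int G(\nabla h).$$
If the Hessian of $-G$ is bounded above and below, this acts as a Dirichlet penalty with bandwidth $\sqrt\varepsilon$. A window of that width contains $n\varepsilon^{d/2}\approx\sqrt n$ observations. The stochastic error is thus $n^{-1/4}$. The bias at a smooth point and the small oscillations both have order $\varepsilon$. Together these give (1.1).

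The proof never constructs $G$. Lemma 5.1 takes the place of the lower bound on the Hessian. Proposition 6.1 takes the place of the upper bound, which concavity provides only at almost every slope. This accounts for the set $\mathcal N$.

## 4. Preliminaries on Lipschitz least squares

### 4.1. Rescaling

Let $\alpha_n:=1/(\sigma n^{1/d})$, and let $k$ be the integer for which $\varepsilon:=2^{-k}$ satisfies $\varepsilon\le\alpha_n<2\varepsilon$. Define
$$r:=\varepsilon^{-1/2},\qquad H:=\max\{1,r^{2-d/2}\}.$$
Then $k\asymp\log n$ and $Hn^{-1/d}\asymp\tau_n$. We always assume that $k$ is large.

We write $a\preceq b$ if $a\le Ck^{C'}b$. The exponent $C'$ depends only on $d$, while $C$ may also depend on fixed parameters such as $\sigma$. An event holds *with overwhelming probability* if its probability is at least $1-\exp(-ck^2)$.

**Definition 4.1 (Model and fit).** A *model* consists of:

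- a cube $\Omega\subset\mathbb R^d$ of volume $V$, with side length in $[r,\varepsilon^{-2}]$;
- a 1-Lipschitz *signal* $s$ on $\Omega$;
- a function $\psi(y)=\min\{\alpha y,\alpha'y\}$, where $\varepsilon\le\alpha\le\alpha'\le2\varepsilon$;
- data $\omega=\{(x_i,\xi_i)\}$, where the $x_i$ form a unit-rate Poisson process on $\Omega$ and the marks $\xi_i$ are independent standard normals.

The model is *quadratic* if $\alpha=\alpha'$. A *fit* is a measurable choice $u$ of a 1-Lipschitz maximizer of
$$J_\omega(v):=\sum_i\Big[\xi_iv(x_i)-\int_0^{(v-s)(x_i)}\psi(y)\,dy\Big].$$
We take $u=s$ if there are no points. We write $e:=u-s$ for the error and $\rho_i:=\xi_i-\psi(e(x_i))$ for the residuals.

Fits exist by Lipschitz extension, and their values at the design points are unique by strict concavity. They are characterized by
$$\sum_i\rho_i\,(v-u)(x_i)\le0\qquad\text{for every 1-Lipschitz } v.\tag{4.1}$$
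In particular, $\sum_i\rho_i=0$. We freely apply rigid motions to a model and add a common constant to $s$ and $u$. In a quadratic model we may also replace $(u,s,\xi)$ by $(-u,-s,-\xi)$.

The *sample model* is the quadratic model on $[0,n^{1/d}]^d$ with $\alpha=\alpha_n$, conditioned to have $n$ points. Expanding the square shows that
$$u(x)=n^{1/d}\hat f_n(n^{-1/d}x)\quad\text{is a fit for the signal}\quad s(x)=n^{1/d}f(n^{-1/d}x).$$
We use the same name when the conditioning is on $n-1$ points. Either conditioning event has probability at least $cn^{-1/2}$, so it preserves overwhelming probability.

### 4.2. A priori bounds and comparison

Bisect $\Omega$ in its first coordinate, bisect both halves in the second, and continue cyclically until the pieces are cubes of side in $[1,2)$. We call all these pieces *boxes*, and we call those of the last generation *cells*. There are $O(k)$ generations. The *size* of a generation is the longest side of its boxes. The next lemma is proved in Appendix A.

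**Lemma 4.2.** There is an event $\mathcal G$ of overwhelming probability on which the following hold.

1. Every cell $Q$ satisfies $\sum_{x_i\in Q}(1+|\xi_i|)\le k^2$. Every box with $|Q|\ge4k^4$ contains between $|Q|/2$ and $2|Q|$ points.
2. For every box $Q$ and every Lipschitz function $h$,
$$\Big|\sum_{x_i\in Q}\xi_ih(x_i)\Big|+\Big|\sum_{x_i\in Q}h(x_i)-\int_Qh\Big|\le Ck^2\big(\operatorname{Lip}(h)|Q|+\|h\|_{L^2(Q)}\big).\tag{4.2}$$

On $\mathcal G$, every point of $\Omega$ lies within $Ck^2$ of a design point. Hence two fits to the same data differ by at most $Ck^2$.

**Lemma 4.3.** Let $\bar\xi$ be the average of the marks.

1. We always have $\|e\|_\infty\le2\operatorname{diam}\Omega+|\bar\xi|/\varepsilon$.
2. On $\mathcal G$, we have $\sum_i\rho_ie(x_i)\preceq V$ and $\varepsilon\sum_ie(x_i)^2\preceq V$.
3. If $\operatorname{Lip}(s)\le\theta<1$, then $\|e\|_\infty\le C(\theta,d)k^2r$ on $\mathcal G$.

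*Proof.* Since $\sum\rho_i=0$, the continuous function $\psi(e)$ takes the value $\bar\xi$ somewhere in $\Omega$. As $e$ is 2-Lipschitz, (1) follows.

Taking $v=s$ in (4.1) gives $\sum\rho_ie(x_i)\ge0$. By (4.2),
$$\sum_i\rho_ie(x_i)+\varepsilon\sum_ie(x_i)^2\le\sum_i\xi_ie(x_i)\preceq V+\|e\|.$$
On $\mathcal G$ we have $|\bar\xi|\preceq V^{-1/2}$. Part (1) then gives $\|e\|\preceq V+1/\varepsilon\preceq V$, proving (2).

For (3), suppose that $\mu:=\max e=e(x_*)\ge r$, and set
$$h(x):=\big(e(x)-\mu/2-(1-\theta)|x-x_*|\big)_+.$$
The function $u-h$ is the minimum of two 1-Lipschitz functions. Thus (4.1) gives
$$\sum_i\psi(e(x_i))h(x_i)\le\sum_i\xi_ih(x_i).$$
Let $w$ be the smaller of $\mu$ and the side of $\Omega$, so that $w\ge r$. All terms on the left are nonnegative, and $e,h\ge\mu/8$ within distance $\mu/8$ of $x_*$. The left side is therefore at least $c\varepsilon\mu^2w^d$.

The function $h$ is 2-Lipschitz, is bounded by $\mu$, and is supported in $O(1)$ boxes of size comparable to $w$. By (4.2), the right side is at most $Ck^2(w^d+\mu w^{d/2})$. Hence $(\mu/r)^2\le Ck^2(1+\mu/r)$, so $\mu\le Ck^2r$. The minimum of $e$ is handled in the same way. $\square$

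By part (1), the fits and objective values used below have second moments at most $\varepsilon^{-C}$. Events of probability at most $\exp(-ck^2)$ therefore contribute $o(1)$ to their expectations. The same holds for their squares. We use this without further comment.

**Lemma 4.4 (Comparison).**

1. Let $u$ and $\tilde u$ be fits for $(s,\psi)$ and $(\tilde s,\tilde\psi)$. Suppose that their data agree in a closed ball $B$ contained in both domains. If $s\le\tilde s$ on $B$, $\psi\ge\tilde\psi$, and $u\le\tilde u$ on $\partial B$, then $u\le\tilde u$ at the design points in $B$.
2. For fixed design points, the fitted values are nondecreasing functions of the marks.

*Proof.* For (1), let $h=(u-\tilde u)_+\mathbf 1_B$. The boundary condition makes $u-h$ and $\tilde u+h$ 1-Lipschitz. By (4.1), $\sum\rho_ih(x_i)\ge0\ge\sum\tilde\rho_ih(x_i)$. But $\rho_i<\tilde\rho_i$ whenever $h(x_i)>0$, so $h$ vanishes at every design point. Part (2) follows from the same argument with $h=(u-\tilde u)_+$. $\square$

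## 5. The variance

Throughout this section the model is Poisson and quadratic, and $\Omega$ has side at most $C/\varepsilon$. We write $Z(\omega):=\max_vJ_\omega(v)$, the maximum being over 1-Lipschitz functions.

### 5.1. Competitor by displacement

Fix the first generation of boxes whose size is at most $r$. A *test function of size $w$* is a function $g$ with $|g|\le1/2$ of one of two types.

- *Coarse:* $g$ is constant on each box of this first generation, whose size is $w$.
- *Fine:* for this or a later generation, of size $w$ and other than the last, $g$ takes opposite constant values on the two halves of each box.

Let $\kappa:=\mathbb E|\xi_1|$ and $g_i:=g(x_i)$. We define perturbed data $\omega^g$ by changing only the marks. If $g$ is coarse, replace $\xi_i$ by $\xi_i+\kappa g_i$. If $g$ is fine, then independently with probability $|g_i|$ replace $\xi_i$ by $\operatorname{sgn}(g_i)|\xi_i'|$, where $\xi_i'$ is a fresh standard normal.

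In the fine case, the conditional mean of the new mark is $\xi_i+\kappa g_i-|g_i|\xi_i$. By the marking theorem [11], $\omega^g$ is then a Poisson process with intensity
$$\big(1+g(x)\operatorname{sgn}\xi\big)\,\varphi(\xi)\,dx\,d\xi,\tag{5.1}$$
where $\varphi$ is the standard normal density.

**Lemma 5.1 (Second differences).** For every test function $g$ of size $w$,
$$\mathbb E\big[Z(\omega^g)+Z(\omega^{-g})-2Z(\omega)\big]\preceq w^2\|g\|^2+\sqrt V\,\|g\|.$$

*Proof. Step 1 (A dual bound).* By (4.1), $u$ maximizes $\sum\rho_iv(x_i)$ over 1-Lipschitz $v$. Kantorovich–Rubinstein duality [17] gives a matrix $\pi_{ij}\ge0$, with row sums $(\rho_i)_+$ and column sums $(\rho_j)_-$, such that
$$\sum_i\rho_iu(x_i)=\sum_{i,j}\pi_{ij}|x_i-x_j|.$$
Let $\omega'=\{(x_i',\xi_i')\}$ be any data with the same index set. Split $\xi_i'=\rho_i+(\xi_i'-\rho_i)$ in $J_{\omega'}(v)$. Bound the first part using $\pi$, and maximize the rest term by term. This gives
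$$Z(\omega')\le\sum_{i,j}\pi_{ij}|x_i'-x_j'|+\sum_i\Big[(\xi_i'-\rho_i)s(x_i')+\frac{(\xi_i'-\rho_i)^2}{2\alpha}\Big],\tag{5.2}$$
with equality when $\omega'=\omega$.

If $g$ is coarse, (5.2) bounds the second difference by $\kappa^2\alpha^{-1}\sum g_i^2$. Its expectation is at most $r^2\|g\|^2\le4w^2\|g\|^2$. Assume from now on that $g$ is fine.

*Step 2 (Moving the points).* In a given box, let $t\in[-w/2,w/2]$ be the coordinate that is bisected, so that $g=\gamma\operatorname{sgn}t$ for some $|\gamma|\le1/2$. The map
$$\Phi_\gamma(t):=\frac{t+\gamma w/2}{1+\gamma\operatorname{sgn}(t+\gamma w/2)}=t+\gamma\Big(\frac w2-|t|\Big)+O(\gamma^2w)$$
is a bijection of this interval, and it pushes $dt$ forward to $(1+\gamma\operatorname{sgn}t)\,dt$.

Keep all marks fixed, and obtain $x_i^\pm$ from $x_i$ by applying $\Phi_{\pm\gamma\operatorname{sgn}\xi_i}$ to this coordinate. By the mapping theorem [11] and (5.1), the resulting data $\omega_\pm$ have the same law as $\omega^{\pm g}$. Moreover,
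$$x_i^\pm=x_i\pm\delta_i+O(wg_i^2)\qquad\text{with}\quad|\delta_i|\le w|g_i|.$$

*Step 3 (Cancellation at first order).* For vectors $z\ne0$ and $\delta$,
$$|z+\delta|+|z-\delta|\le2\sqrt{|z|^2+|\delta|^2}\le2|z|+|\delta|^2/|z|.$$
Let $\Delta_i$ be the distance from $x_i$ to its nearest neighbor. Apply (5.2) to $\omega_\pm$, and use the last inequality with $z=x_i-x_j$ and $\delta=\delta_i-\delta_j$. Since $\xi_i-\rho_i=\alpha e(x_i)$ and $s$ is 1-Lipschitz, we obtain
$$Z(\omega_+)+Z(\omega_-)-2Z(\omega)\le Cw^2\sum_i|\rho_i|\,g_i^2\,(1+\Delta_i^{-1})+C\varepsilon w\sum_i|e(x_i)|\,|g_i|.$$

By Lemma 4.3(1), $|\rho_i|\le|\xi_i|+2|\bar\xi|+C$. Its conditional mean given the positions is therefore bounded. The probability of finding a Poisson point within distance $t$ of a given location is at most $Ct^d$. By the Mecke formula [11], the first term has expectation at most $Cw^2\|g\|^2$.

By Cauchy–Schwarz and Lemma 4.3(2), the expectation of the second term is $\preceq\varepsilon w\sqrt{V/\varepsilon}\,\|g\|$. This is at most $\sqrt V\|g\|$, because $w\le r$. $\square$

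### 5.2. Concentration of the fit

We use the following consequence of Talagrand's convex distance inequality [16, Theorem 4.1.1]. Let $T$ be a function of independent coordinates $\omega=(\omega_Q)$. Suppose that for each $\omega$ there are weights $c_Q\ge0$ with $\sum c_Q^2\le\Sigma^2$ such that
$$T(\omega)\le T(\omega')+\sum_{Q:\ \omega_Q\ne\omega_Q'}c_Q\qquad\text{for all }\omega'.$$
Then
$$\mathbb P\big(|T-\operatorname{med}T|>t\Sigma\big)\le4\exp(-t^2/4).\tag{5.3}$$

**Proposition 5.2.** Let $\bar u:=\mathbb Eu$. With overwhelming probability, $\|u-\bar u\|\preceq H\sqrt V$.

*Proof.* For $1\le a\le C/\varepsilon$, let $\mathcal U_a$ be the set of 1-Lipschitz $v$ with $\|v-\bar u\|\le a\sqrt V$. By Lemma 4.3(1), $\|\bar u-s\|_\infty\le C/\varepsilon$. Each $v\in\mathcal U_a$ also satisfies $\|v-\bar u\|_\infty\le C/\varepsilon$.

Suppose that $u\in\mathcal U_a$ with overwhelming probability. This is true for $a=C/\varepsilon$, and we show that $a$ can be improved. For a test function $g$ of size $w$, define
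$$T(g):=\max_{v\in\mathcal U_a}\Big[J_\omega(v)-J_\omega(\bar u)+\kappa\int g\,(v-\bar u)\Big].$$

*Step 1 (The mean).* Let $v\in\mathcal U_a$ and $h=v-\bar u$. For fine $g$,
$$\mathbb E\big[J_{\omega^g}(v)-J_{\omega^g}(\bar u)\,\big|\,\omega\big]=J_\omega(v)-J_\omega(\bar u)+\sum_i(\kappa g_i-|g_i|\xi_i)h(x_i).$$
For coarse $g$, the same holds without the term $|g_i|\xi_i$. Apply (4.2) on each box where $g$ is constant, and sum using Cauchy–Schwarz. On $\mathcal G$, the last sum differs from $\kappa\int gh$ by $\preceq\mathcal E(g)$, uniformly in $v$, where
$$\mathcal E(g):=\sqrt V\,\|g\|\,(1+aw^{-d/2}).$$
Consequently,
$$\mathbb ET(g)-\mathbb E\big[Z(\omega^g)-J_{\omega^g}(\bar u)\big]\preceq\mathcal E(g)+1 .$$

Put $z_0:=\mathbb E[Z(\omega)-J_\omega(\bar u)]$. The quantity $\mathbb EJ_{\omega^g}(\bar u)$ is affine in $g$. Adding the bounds for $\pm g$ and using Lemma 5.1 gives
$$\mathbb ET(g)+\mathbb ET(-g)-2z_0\preceq w^2\|g\|^2+\mathcal E(g)+1.$$
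The choice $v=u$ is admissible with overwhelming probability, and $\mathbb E(u-\bar u)=0$. Hence $\mathbb ET(-g)\ge z_0-1$ and $\mathbb ET(0)\ge z_0-1$. We conclude that
$$\mathbb ET(g)-\mathbb ET(0)\preceq w^2\|g\|^2+\mathcal E(g)+1.\tag{5.4}$$

*Step 2 (The fluctuations).* Condition on the event that $\sum_{x_i\in Q}(1+|\xi_i|)\le k^2$ in every cell. The cells remain independent, and $\mathbb ET(g)$ changes by $o(1)$.

For $v\in\mathcal U_a$, a cell $Q$ now contributes at most $Ck^2\sup_Q|v-\bar u|$ in absolute value to $J_\omega(v)-J_\omega(\bar u)$. Since $v-\bar u$ is 2-Lipschitz,
$$\sum_Q\sup_Q|v-\bar u|^2\le Ca^2V.$$
Taking $v$ to be the maximizer for $\omega$, we see that (5.3) applies to $T(g)$ with $\Sigma=Ck^2a\sqrt V$.

There are at most $\exp(CkV/w^d)$ test functions of size $w$ with values in $\varepsilon^d\mathbb Z$. Take $t=k\sqrt{V/w^d}$ and apply a union bound. With overwhelming probability, all these test functions, of all sizes, satisfy
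$$|T(g)-\mathbb ET(g)|\preceq aVw^{-d/2}.\tag{5.5}$$

*Step 3 (Improving $a$).* When $u\in\mathcal U_a$, we have $T(g)-T(0)\ge\kappa\int g(u-\bar u)$. By (5.4) and (5.5), there is $K\preceq1$ such that, with overwhelming probability,
$$\kappa\int g\,(u-\bar u)\le K\big[w^2\|g\|^2+\mathcal E(g)+aVw^{-d/2}\big]\tag{5.6}$$
for every test function $g$. Here we removed the restriction on the values of $g$ by rounding them toward zero. Rounding changes the left side by at most $\varepsilon^daV$, which is absorbed in the last term.

Consider the Haar decomposition of $u-\bar u$. It consists of the box averages at the coarse generation, the $O(k)$ differences between averages at successive later generations, and a remainder bounded by $C$. These components are orthogonal.

Let $h$ be one of the components other than the remainder, and let $w$ be its size. Then $\|h\|_\infty\le Cw^2$: a fine component is bounded by $Cw$, and the coarse one by $C/\varepsilon$. After enlarging $K$, the function $g=\kappa h/(2Kw^2)$ is therefore a test function. Insert it into (5.6) and write $a_h:=\|h\|/\sqrt V$. This gives
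$$a_h^2\preceq a_h\,(1+aw^{-d/2})+aw^{2-d/2}.$$
Since $a_h\le Cw^2$ and $w^{2-d/2}\le H$, it follows that $a_h^2\preceq aH$.

Summing over the components gives $\|u-\bar u\|^2\le K'aHV$ for some $K'\preceq1$ independent of $a$. Thus $u\in\mathcal U_{a/2}$ as long as $a\ge4K'H$. Starting from $a=C/\varepsilon$, we reach $a\le4K'H$ after $O(k)$ halvings. Each adds at most $\exp(-ck^2)$ to the failure probability, which proves the proposition. $\square$

*Proof of the upper bounds in Theorem 2.3.* Apply Proposition 5.2 on $[0,n^{1/d}]^d$ with $\alpha=\alpha_n$, and condition on having $n$ points. In the sample model we obtain $\mathbb E\|u-\bar u\|^2\preceq H^2V$, where $\bar u$ is deterministic. This bounds $\int\operatorname{Var}u$, uniformly in the signal. Undoing the rescaling gives the variance bound.

If $f$ is constant, we may take $s=0$. The fitted value at the design point nearest to $x$ then has a symmetric law. Hence $|\bar u(x)|\preceq1$, and the risk bound follows. $\square$

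## 6. The pointwise error

### 6.1. The barrier

The main ingredient is a one-sided estimate. Its barrier uses an asymmetric function $\psi$, so that a single barrier serves a whole interval of values of $\alpha_n$. This is what makes the exceptional set independent of $n$ and $\sigma$.

**Proposition 6.1.** Fix $\theta\in(0,1)$. Let $m\ge1$ be an integer, let $k^4r\le R\le1/\varepsilon$, and put $\ell:=(k^3rR)^{1/2}$. There is a continuous function $b:[0,\theta]\to[0,\infty)$, depending only on $d,\theta,k,m,R$, that satisfies
$$\int_0^\theta b(t)\,t^{d-1}dt\preceq\frac m{\varepsilon R}\tag{6.1}$$
and has the following property.

Consider a sample model, translated so that $B_\ell\subset\Omega$. Suppose that its signal is $\theta$-Lipschitz and that, for some $A\in\mathbb R$ and $|p|\le\theta$,
$$s(x)\le A+p\cdot x+\frac{|x|^2}{4R}\qquad\text{on } B_\ell.\tag{6.2}$$
Then
$$\mathbb Eu(0)-A\preceq1+b(|p|)+\frac Hm,\qquad\quad\mathbb E\big(u(0)-A\big)_+\preceq b(|p|)+H.\tag{6.3}$$
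The implied constants do not depend on $m$ or $R$.

*Proof.* Fix $\theta<\theta_1<\theta_2<1$. Divide $[\varepsilon,2\varepsilon]$ into $m$ equal intervals. Let $[\alpha,\alpha']$ be one of them, and put $\psi_*(y)=\min\{\alpha y,\alpha'y\}$.

Let $S(x)=|x|^2/(2R)$ for $|x|\le\theta_2R$, and continue $S$ radially with slope $\theta_2$. Let $v$ be the fit in the Poisson model on $[-R,R]^d$ with signal $S$ and function $\psi_*$. For $|p|\le\theta_1$, define
$$W_p:=(v-S)(Rp),\qquad F(p):=\alpha^{-1}\,\mathbb E\,\psi_*(W_p).$$

*Step 1 (Comparison with the barrier).* Let $u$ be a fit in a Poisson or sample model with $B_\ell\subset\Omega$ and $\psi\ge\psi_*$. Suppose that its signal is $\theta_2$-Lipschitz and satisfies (6.2) with $|p|\le\theta_1$. We claim that $u$ and $v$ can be coupled so that
$$\mathbb E\big(u(0)-A-W_p\big)_+\preceq1.\tag{6.4}$$

Since $\ell/R\to0$, the fit $\tilde v(x):=v(Rp+x)-S(Rp)+A$ has signal $A+p\cdot x+|x|^2/(2R)$ on $B_\ell$. In the Poisson case, give $u$ and $\tilde v$ the same data in $B_\ell$. On $\partial B_\ell$, the signal of $\tilde v$ exceeds $s$ by at least $k^3r/4$. Lemma 4.3(3) therefore gives $u\le\tilde v$ on $\partial B_\ell$ with overwhelming probability. By Lemma 4.4(1) at the design point nearest to the origin, $u(0)\le\tilde v(0)+Ck^2$. This proves (6.4).

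In the sample model, the number of points in $B_\ell$ is binomial with success probability $q=|B_\ell|/n\preceq\varepsilon^{d/4}$. Its law is within $2q$ in total variation of the Poisson law with mean $|B_\ell|$ [2]. The data in $B_\ell$ can thus be made to agree outside an event of probability $2q$. By Lemma 4.3(3), that event contributes $\preceq qr\preceq1$ to (6.4).

*Step 2 (Two affine comparisons).* We show that, for $|p|\le\theta_1$,
$$\mathbb E(W_p)_-\preceq H\qquad\text{and}\qquad F(p)_-\preceq1.\tag{6.5}$$

First take the quadratic Poisson model with parameter $\alpha$ and signal $p\cdot x$ on a cube of side $1/\varepsilon$. By Proposition 5.2, some point at distance at least $\ell$ from the boundary has $\operatorname{Var}u\preceq H^2$. Move it to the origin and normalize $s(0)=0$. The function $-u(-x)$ is a fit for the same signal on the reflected cube, so we may assume that $\mathbb Eu(0)\ge0$. Then $\mathbb Eu(0)_-\preceq H$, and (6.4) with $A=0$ gives the first bound.

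Next take the Poisson model with function $\psi_*$ and signal $p\cdot x$ on a cube of side $\varepsilon^{-2}$. The function $h=\psi_*(e)/\alpha$ is 4-Lipschitz, and $\|h\|_\infty\preceq r$ on $\mathcal G$. Since $\sum h(x_i)=\alpha^{-1}\sum\xi_i$ has mean zero, (4.2) gives $|\int\mathbb Eh|\preceq V$.

The points within $\ell$ of the boundary contribute $\preceq r\ell\varepsilon^2V\le V$ to this integral. Hence $(\mathbb Eh)_-\preceq1$ at some point farther from the boundary. Move that point to the origin and normalize $s(0)=0$. As $\psi_*/\alpha$ is increasing and 2-Lipschitz, (6.4) gives the second bound.

*Step 3 (Averaging over the paraboloid).* Let $0\le\chi\le1$ be a $(C/R)$-Lipschitz function that equals one on $B_{\theta R}$ and vanishes outside $B_{\theta_1R}$. For small $c$, the competitor $S-cR\chi$ is 1-Lipschitz. Write $e=v-S$, and let $\rho_i$ be the residuals of $v$. By (4.1) and Lemma 4.3(2), on $\mathcal G$,
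$$cR\sum_i\chi(x_i)\big(\psi_*(e(x_i))-\xi_i\big)\le\sum_i\rho_ie(x_i)\preceq R^d.$$

The sum $\sum\chi(x_i)\xi_i$ has mean zero. On $\mathcal G$ we have $\|e\|_\infty\le Ck^2r\le R$, so the function $\chi\psi_*(e)/\alpha$ is $C$-Lipschitz. By (4.2), its sum over the design differs from its integral by $\preceq R^d$. Taking expectations and substituting $x=Rp$ gives
$$\int\chi(Rp)F(p)\,dp\preceq\frac1{\varepsilon R}.$$
Together with (6.5), this yields
$$\int_{B_\theta}|F(p)|\,dp\preceq\frac1{\varepsilon R}.\tag{6.6}$$

*Step 4 (Conclusion).* We have $y=\psi_*(y)/\alpha+(\alpha'/\alpha-1)y_-$ and $\alpha'/\alpha-1\le1/m$. Hence (6.5) implies
$$\mathbb EW_p\preceq|F(p)|+H/m,\qquad\mathbb E(W_p)_+\preceq|F(p)|+H.\tag{6.7}$$
Define $b(t)$ as the sum, over the $m$ intervals, of $\min_{|p|=t}|F(p)|$. Then (6.1) follows from (6.6) in polar coordinates.

Given a sample model, choose the interval containing $\alpha_n$, so that $\alpha_ny\ge\psi_*(y)$ for all $y$. Rotate the model so that $p$ minimizes $|F|$ on its sphere. Now (6.4) and (6.7) give (6.3). $\square$

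### 6.2. The upper bound

We first define $\mathcal N$. For each rational $\theta\in(0,1)$, apply Proposition 6.1 along the sequence
$$(m,R)=\Big(1,\ \frac1{k\varepsilon}\Big)\tag{6.8}$$
and, when $d=3$, along each of the sequences
$$(m,R)=\Big(k^j,\ \frac{k^{2j}}{\varepsilon H}\Big),\qquad j\in\mathbb N.\tag{6.9}$$
All of these are admissible for large $k$.

By Markov's inequality, $b$ exceeds $k^2$ times the bound in (6.1) only on a set of $t^{d-1}dt$-measure at most $k^{-2}$. The Borel–Cantelli lemma shows that, for almost every $t\in(0,\theta)$,
$$b(t)\preceq\frac m{\varepsilon R}\qquad\text{for all large } k.\tag{6.10}$$
The implied constants do not depend on $j$. Let $\mathcal N$ be the union of $\{0\}$ and these countably many exceptional sets. It depends only on $d$.

For the rest of this section, let $f$ and $x_0$ be as in Theorem 2.2. Put $p=\nabla f(x_0)$ and fix a rational $\theta\in(\operatorname{Lip}(f),1)$. Translate the sample model so that $x_0$ corresponds to the origin and $s(0)=0$. Regularity of $x_0$ gives
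$$|s(x)-p\cdot x|\le C\varepsilon|x|^2\qquad\text{for } |x|\le c/\varepsilon.\tag{6.11}$$
For $R$ as in (6.8) or (6.9) and large $k$, the right side is at most $|x|^2/(8R)$. Also $\ell=o(1/\varepsilon)$.

*Proof of Theorem 2.2(1).* Use (6.8), and let $|y|\le2k^3r$. For $x\in B_\ell$, (6.11) gives
$$|s(y+x)-p\cdot y-p\cdot x|\le\frac{|y|^2}{4R}+\frac{|x|^2}{4R},$$
and $|y|^2/R\preceq1$. Apply the second bound in (6.3), centered at $y$, to both $u$ and $-u$. With (6.10), we obtain
$$\mathbb E|e(y)|\preceq H\qquad\text{for all } |y|\le2k^3r.\tag{6.12}$$
The case $y=0$ is the desired bound after rescaling. $\square$

### 6.3. The lower bound in dimension three

We show that the estimator responds to a perturbation of the signal that is too small to be detected.

*Proof of Theorem 2.2(2) for $d=3$.* Here $H=\varepsilon^{-1/4}$. Use (6.9), so that $m/(\varepsilon R)=H/m$. By (6.10), for large $k$ the first bound in (6.3) becomes
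$$\mathbb Eu(0)\le A+KH/m,$$
where $K$ is a fixed power of $k$ that does not depend on $j$. Set
$$\beta:=\frac{2KH}m,\qquad\phi(x):=\Big(\beta-\frac{|x|^2}{8R}\Big)_+.$$

Let $\mathbb P_\pm$ be the law of the observations when the signal is $s\pm\phi$. These signals are $\theta$-Lipschitz for large $k$, because $\operatorname{Lip}(\phi)\le\sqrt{\beta/R}\to0$. By (6.11), $s-\phi$ satisfies (6.2) with $A=-\beta$. So does $-(s+\phi)$, with $-p$ in place of $p$. Therefore
$$\mathbb E_+u(0)-\mathbb E_-u(0)\ge\beta.\tag{6.13}$$

The support of $\phi$ has radius $\sqrt{8\beta R}=4\sqrt{Km}\,r$. By Lemma 4.2, with overwhelming probability,
$$I:=\alpha_n^2\sum_i\phi(x_i)^2\le C\varepsilon^2\beta^2(\beta R)^{3/2}\le CK^{7/2}m^{-1/2}.$$
Fix $j$ large enough that the right side is at most $k^{-2}$ for large $k$.

Under $\mathbb P_\pm$, and given the design, $\log(d\mathbb P_\pm/d\mathbb P)$ is normal with mean $I/2$ and variance $I$. Thus $d\mathbb P_\pm/d\mathbb P\le3$ with overwhelming $\mathbb P_\pm$-probability. If $z$ is a median of $u(0)$ under $\mathbb P$, then (6.13) gives
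$$\beta\le\mathbb E_+|u(0)-z|+\mathbb E_-|u(0)-z|\le6\,\mathbb E|u(0)-z|+o(1).$$
A median minimizes the mean absolute deviation, and $H\preceq\beta$. Rescaling completes the proof. $\square$

### 6.4. The lower bound in higher dimensions

We show that changing the sign of a single nearby noise variable moves the fit.

*Proof of Theorem 2.2(2) for $d\ge4$.* Here $H=1$. Remove one observation, and let $u^0=s+e^0$ be a fit to the remaining $n-1$. Put $\delta=(1-\theta)/4$. Let $D$ be a sufficiently large power of $k$, and set $\eta=D^{-6}$.

*Step 1 (A good configuration).* We claim that, with probability at least $1/2$,
$$|e^0(y)|\le\delta\max\{|y|,D\}\qquad\text{for all } y\in\Omega\tag{6.14}$$
and
$$|y|+|y'|-|y-y'|\ge\eta\qquad\text{for all remaining design points } y,y'\in B_D.\tag{6.15}$$
The case $y=y'$ is included in (6.15).

For $|y|\ge k^3r$, (6.14) follows from Lemma 4.3(3). For each $t=2^iD\le2k^3r$ with $i\ge0$, choose a $(\delta t/8)$-net of $B_t$. These nets have $O(k)$ points in total. The bound (6.12) also holds with $n-1$ observations. By Markov's inequality, $|e^0|\le\delta D/4$ at all the net points with probability $1-o(1)$. Since $e^0$ is 2-Lipschitz, (6.14) follows.

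If a pair violates (6.15), then the segment $[y,y']$ passes within $C\sqrt{D\eta}$ of the origin. The expected number of such pairs of distinct points is at most $CD^{d+1}(D\eta)^{(d-1)/2}=o(1)$. The expected number of violations with $y=y'$ is $O(\eta^d)$. This proves the claim.

*Step 2 (Inserting a point).* Assume (6.14) and (6.15). Insert an observation at $x\in B_{\eta/8}$ with mark $\pm\xi$, where $\xi\ge1$, and let $u^\pm=s+e^\pm$ be the resulting fits.

By (4.1), $u^0$ remains a fit if the inserted mark is $\alpha_ne^0(x)$, which lies in $(-1,1)$. Lemma 4.4(2) therefore gives $u^-\le u^0\le u^+$ at all $n$ design points. We claim that
$$u^+(x)-u^-(x)\ge3\eta/4.\tag{6.16}$$

Suppose otherwise. Then $|e^\pm(x)|\le\delta D+1$, so the residual at $x$ is positive for $u^+$ and negative for $u^-$. Optimality forces a Lipschitz constraint to be active in each case. That is, there are remaining design points $y,y'$ with
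$$u^+(x)=u^+(y)+|x-y|,\qquad u^-(x)=u^-(y')-|x-y'|.$$
Since $s$ is $\theta$-Lipschitz, the first identity gives
$$4\delta|x-y|\le e^+(x)-e^0(y)\le\delta D+1+\delta\max\{|y|,D\}.$$
Hence $y\in B_D$, and in the same way $y'\in B_D$. We also have $u^+(y)\ge u^-(y)\ge u^-(y')-|y-y'|$. By (6.15),
$$u^+(x)-u^-(x)\ge|x-y|+|x-y'|-|y-y'|\ge\eta-2|x|\ge3\eta/4.$$
This contradiction proves (6.16). By the Lipschitz property, $u^+(0)-u^-(0)\ge\eta/2$.

*Step 3 (Summing over the observations).* Let $E_i$ be the event that $x_i\in B_{\eta/8}$, that $|\xi_i|\ge1$, and that the other observations satisfy (6.14) and (6.15). Then $\mathbb P(E_i)\ge c\eta^d/n$. These events are disjoint, since (6.15) excludes other points from $B_{\eta/8}$.

The sign of $\xi_i$ is uniform and independent of $E_i$, of $(x_i,|\xi_i|)$, and of the other observations. Step 2 therefore gives, for every $z\in\mathbb R$,
$$\mathbb E|u(0)-z|\ge\frac\eta4\sum_{i=1}^n\mathbb P(E_i)\ge c\eta^{d+1}.$$
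As $1/\eta$ is a fixed power of $k$, rescaling completes the proof. $\square$

*Proof of the lower bound in Theorem 2.3.* Take an affine $f$ with $|\nabla f|\in(0,1)\setminus\mathcal N$. By Theorem 2.2(2), every interior point $x$ satisfies $\operatorname{Var}\hat f_n(x)\ge\tau_n^2(\log n)^{-2C_0}$ for all large $n$. Fatou's lemma gives the claim. $\square$

## Appendix A. Discrepancy estimate

*Proof of Lemma 4.2.* For a box $Q$, let $N_Q$ be its number of points. For $|t|\le1$, both $N_Q-|Q|$ and $\sum_{x_i\in Q}\xi_i$ have moment generating function at most $\exp(C|Q|t^2)$. Chernoff's bound with $t=\pm|Q|^{-1/2}$ gives
$$\big|N_Q-|Q|\big|+\Big|\sum_{x_i\in Q}\xi_i\Big|\le k^2\sqrt{|Q|}\tag{A.1}$$
with overwhelming probability. In a cell, $\sum(1+|\xi_i|)$ has a bounded exponential moment, so it is at most $k^2$ with overwhelming probability. There are at most $\varepsilon^{-C}$ boxes. Let $\mathcal G$ be the intersection of all these events. Part (1) follows.

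For part (2), write $h$ on $Q$ as the sum of its average, the differences between its averages over successive generations, and a remainder on the cells. We estimate the contribution of each to the left side of (4.2).

By (A.1) and Cauchy–Schwarz, the average contributes at most $k^2\|h\|_{L^2(Q)}$. The difference at size $w$ is bounded by $Cw\operatorname{Lip}(h)$ and is constant on each of $O(|Q|/w^d)$ boxes. By (A.1), it contributes at most
$$Ck^2\operatorname{Lip}(h)\,|Q|\,w^{1-d/2}.$$
These bounds are summable over the generations because $d\ge3$. Finally, the remainder is bounded by $C\operatorname{Lip}(h)$, so it contributes at most $Ck^2\operatorname{Lip}(h)|Q|$ by part (1). $\square$

## References

[1] M. Ajtai, J. Komlós and G. Tusnády, *On optimal matchings*, Combinatorica 4 (1984), 259–264.

[2] A. D. Barbour, L. Holst and S. Janson, *Poisson Approximation*, Oxford University Press, 1992.

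[3] L. Birgé and P. Massart, *Rates of convergence for minimum contrast estimators*, Probab. Theory Related Fields 97 (1993), 113–150.

[4] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, *Scaling hypothesis for the Euclidean bipartite matching problem*, Phys. Rev. E 90 (2014), 012118.

[5] B. Dembin, D. Elboim, D. Hadas and R. Peled, *Minimal surfaces in random environment*, arXiv preprint, 2024.

[6] B. Dembin, D. Elboim and R. Peled, *Minimal surfaces in strongly correlated random environments*, arXiv:2504.10379, 2025.

[7] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer, *Efficient regression in metric spaces via approximate Lipschitz extension*, IEEE Trans. Inform. Theory 63 (2017).

[8] Q. Han, T. Wang, S. Chatterjee and R. J. Samworth, *Isotonic regression in general dimensions*, Ann. Statist. 47 (2019), 2440–2471.

[9] G. Kur, F. Gao, A. Guntuboyina and B. Sen, *Convex regression in multidimensions: suboptimality of least squares estimators*, Ann. Statist. 52 (2024).

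[10] G. Kur, E. Putterman and A. Rakhlin, *On the variance, admissibility, and stability of empirical risk minimization*, Advances in Neural Information Processing Systems 36 (2023).

[11] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[12] U. von Luxburg and O. Bousquet, *Distance-based classification with Lipschitz functions*, J. Mach. Learn. Res. 5 (2004), 669–695.

[13] R. Morris, R. Murray and K. Stinson, *On the tradeoff between robustness and geometric accuracy in adversarial training*, arXiv:2610.22955, 2026.

[14] J. Schmidt-Hieber and P. Zamolodtchikov, *Local convergence rates of the nonparametric least squares estimator with applications to transfer learning*, Bernoulli 30 (2024).

[15] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. 10 (1982), 1040–1053.

[16] M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS 81 (1995), 73–205.

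[17] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.

[18] *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations*, arXiv:2612.09358, 2026.

[19] *Risk and bias of least squares in convex and Lipschitz regression*, arXiv:2612.35456, 2026.
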